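# The Optimal Sample Complexity of Max-Quantile Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC identification of the arm with the largest λ-quantile in a multi-armed bandit. David and Shimkin bounded the sample complexity of this problem in terms of the gaps of the arms, and asked for the logarithmic distance between their lower and upper bounds to be closed. We determine the sample complexity up to universal constants for every vector of gaps, and show that neither of their bounds is tight. The answer involves the entropy of the gaps across scales. It is attained by one algorithm that is not given the gaps and works for arbitrary reward distributions. The same algorithm adapts to a margin of the optimal arm, and removes the logarithm of the number of arms from the later bounds for this problem.

## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly picks one arm from a finite set $K$ and receives a random reward from it. In pure exploration, the agent has to name a good arm after as few samples as possible.

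This paper concerns the quantile-MAB problem, in which an arm is judged by its λ-quantile, the largest value that its reward reaches with probability at least λ. The gap $\Delta_k$ of arm $k$ is the amount by which its probability of reaching the best λ-quantile falls short of λ. An $(\epsilon,\delta)$-correct algorithm returns an arm of gap at most $\epsilon$ with probability at least $1-\delta$.

When arms are judged by their means, the worst-case sample complexity was found in [7, 11], and nearly optimal gap-dependent bounds were given in [9]. Chen and Li [4] conjectured that the remaining overhead for exact identification is a *gap entropy*. After partial results in [5], this was recently proved for Gaussian arms by Aronow, Kallus and Lopatto [2] and by Yao, Zhao and Zhou [14]. Their algorithms attain the entropy bound up to an additive iterated-logarithm term.

The PAC quantile-MAB problem was posed in [13]. With $g_k=\max(\epsilon,\Delta_k)$ and $k^*$ an optimal arm, David and Shimkin [6] proved lower and upper bounds of the orders
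$$\sum_{k\ne k^*}\frac{\lambda(1-\lambda)}{g_k^2}\ln\frac1\delta
\qquad\text{and}\qquad
\sum_{k\in K}\frac{\lambda}{g_k^2}\Big(\ln\frac1\delta+\ln|K|+\ln\ln\frac1\epsilon\Big).\tag{1}$$
Howard and Ramdas [8] and Nikolakakis et al. [12] use two-sided gaps, which also allow $\epsilon=0$. The bound in [8] replaces $\ln\ln(1/\epsilon)$ by an iterated logarithm of each arm's own gap, but both works retain the factor $\ln|K|$. For exact identification, an algorithm that is optimal as $\delta\to0$ on a fixed instance appears in [1]. That limit does not detect the terms that separate the bounds in (1).

We show that the optimal bound in terms of the gaps is of the order
$$H\Big(\ln\frac1\delta+\mathrm{Ent}\Big)+\sum_{k\in K}\frac1{g_k}+\frac1\epsilon\ln\frac1\delta,
\qquad H=\sum_{k\in K}\frac1{\mathrm{kl}(\lambda-g_k,\lambda)} .$$
Here Ent is the entropy of the division of $H$ among the dyadic scales of the gaps. The constants do not depend on λ. For $\lambda\le1/2$, the result replaces $\ln|K|+\ln\ln(1/\epsilon)$ in (1) by Ent, which is at most $\min\{\ln\ln|K|,\ln\ln(1/\epsilon)\}+O(1)$. No additive iterated-logarithm term is needed. The upper bound holds for all $\epsilon<\lambda$. The lower bound holds for $\epsilon\le\lambda/2$ and $\delta\le0.15$, which includes the range of the lower bound in [6].

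The algorithms of [2, 5, 14] eliminate arms by comparing them with a reference arm. This does not carry over to the one-sided gaps $\Delta_k$, because the quantile function of the optimal arm may drop abruptly just beyond λ, leaving no useful lower confidence bound to compare with. We therefore sample optimistically, as in [6], and set the confidence of each batch of samples by the number of arms that have already reached its scale.

Several other ideas are borrowed. Growing budgets, with error probabilities proportional to the work done, come from [5]. Summing errors over budgets by separating easy and hard arms follows [2, 14], and our extra cost for first batches is similar to a penalty in [14]. Recommending an arm in proportion to its plays appears in [3]. Step 3 of our lower bound adapts the exchange argument of [2, 14].

Section 2 fixes the model, and Section 3 proves the lower bound. Section 4 gives the algorithm and its two upper bounds. Section 5 compares them with earlier results, and Section 6 concludes.

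## 2 Model Definition

There are $|K|\ge2$ arms. Arm $k$ yields independent copies of a real random variable $X_k$, whose distribution is arbitrary and unknown. An algorithm, possibly randomized, samples arms adaptively, stops after $T$ samples and returns an arm. Its sample complexity is $E[T]$. The next two definitions are equivalent to those of [6].

**Definition 1.** *For $\lambda\in(0,1)$, let*
$$Q_k(\lambda)=\max\{x:P(X_k\ge x)\ge\lambda\},\qquad x^*=\max_{k}Q_k(\lambda),\qquad \Delta_k=\lambda-P(X_k\ge x^*).$$

**Definition 2.** *Arm $k$ is $\epsilon$-optimal if $Q_k(\lambda-\epsilon)\ge x^*$, or equivalently if $\Delta_k\le\epsilon$. An algorithm is $(\epsilon,\delta)$-correct if, on every instance, it stops almost surely and returns an $\epsilon$-optimal arm with probability at least $1-\delta$.*

Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between Bernoulli distributions. For $g\in(0,\lambda]$ and $r=0,1,\dots$, put
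$$d(g)=\mathrm{kl}(\lambda-g,\lambda),\qquad a(g)=\frac{\lambda(1-\lambda+g)}{g^2},\qquad \gamma_r=\lambda2^{-r}.$$
The *scale* of $g$ is $r(g)=\min\{r:\gamma_r\le g\}$, so that $g/2<\gamma_{r(g)}\le g$. Elementary properties of $d$ and $a$ are collected in Lemma 1 and used throughout.

**Definition 3.** *For $\mathbf g\in(0,\lambda]^K$ with smallest entry $g_{\min}$, let*
$$H_r=\sum_{k:\,r(g_k)=r}\frac1{d(g_k)},\qquad H=\sum_rH_r,\qquad \mathrm{Ent}=\sum_{r:H_r>0}\frac{H_r}{H}\ln\frac H{H_r},$$
$$\Phi(\mathbf g,\delta)=H\Big(\ln\frac1\delta+\mathrm{Ent}\Big)+\sum_{k\in K}\frac1{g_k}+\frac1{g_{\min}}\ln\frac1\delta .$$

For $\lambda\le1/2$, $\Phi$ is of the order $\sum_k\lambda g_k^{-2}(\ln(1/\delta)+\mathrm{Ent})$. Its last two terms matter only when λ is close to 1. Gibbs' inequality gives
$$H\cdot\mathrm{Ent}\le\sum_rH_r\ln(1/w_r)\qquad\text{whenever } w_r\ge 0,\ \sum_rw_r\le1.\tag{2}$$

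The letters $c,C,C_0,\dots$ denote positive universal constants, and $\ln_+x=\max(0,\ln x)$.

## 3 Lower Bound

The lower bound applies to every vector of gaps, including those with many $\epsilon$-optimal arms.

**Theorem 1.** *Let $\lambda\in(0,1)$, $0<\epsilon\le\lambda/2$ and $0<\delta\le0.15$. Let $\Delta_k\in[0,\lambda]$, $k\in K$, have minimum $0$, and put $g_k=\max(\epsilon,\Delta_k)$. There are continuous distributions with these gaps on which every $(\epsilon,\delta)$-correct algorithm satisfies*
$$E[T]\ge c\,\Phi(\mathbf g,\delta),$$
*where the expectation includes a uniformly random labeling of the arms.*

In particular, the bound holds for some fixed labeling, even if the algorithm is designed for the given gaps. The following example shows that the lower bound in (1) cannot be attained.

*Example 1.* Let $\lambda=1/2$ and $\epsilon=\gamma_m$. Take one optimal arm and, for $r=1,\dots,m$, take $4^{m-r}$ arms of gap $\gamma_r$, as in the Gaussian example of [14]. Each of $H_1,\dots,H_m$ is of the order $4^m$, and so is $|K|$. Hence $\mathrm{Ent}=\ln\ln|K|+O(1)$. For fixed δ, Theorem 1 exceeds the lower bound in (1) by a factor of the order $\ln\ln|K|$.

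*Proof (Theorem 1).* Say $\Delta_1=0$, and let $p_k=\lambda-\Delta_k$. Let $P_p$ be the distribution that is uniform on $[1,2]$ with probability $p$ and uniform on $[0,1]$ otherwise. In the instance $\nu$, arm $k\ne1$ has distribution $P_{p_k}$. Arm 1 is uniform on $[1,2]$ with probability $p_1=\lambda$ and uniform on $[-1,0]$ otherwise. Then $x^*=1$, and the gaps are as required.

Let the algorithm begin by permuting the labels at random. It remains correct and becomes symmetric under relabeling, so it suffices to bound its $E[T]$ on $\nu$. We may assume this is finite. Let $N_k$ be the number of samples from arm $k$, and let $T_k=E_\nu[N_k]$.

We use the change-of-measure inequality [10, Lemma 1]. For an instance $\nu'$ and an event $\mathcal E$ determined when the algorithm stops,
$$\sum_kT_k\,\mathrm{KL}(\nu_k,\nu_k')\ge\mathrm{kl}\big(P_\nu(\mathcal E),P_{\nu'}(\mathcal E)\big).\tag{3}$$
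This is the chain rule followed by data processing, and it requires only $\nu_k\ll\nu'_k$.

*Step 1: rejecting an arm.* Let $k_0$ be the most likely output under $\nu$, and fix $k\ne k_0$. The output differs from $k$ with probability at least $1/2$.

Put $\theta=1-3\epsilon/(2\lambda)$ and $y=2-\theta$. Every arm $l$ has $P(X_l\ge y)=\theta p_l\le\lambda-3\epsilon/2$. Form $\nu'$ by changing arm $k$ only: with probability λ it is uniform on $[y,2]$, and otherwise it follows $\nu_k$ conditioned on $X_k<y$. Under $\nu'$, arm $k$ is the only $\epsilon$-optimal arm.

The likelihood ratio of $\nu_k$ and $\nu'_k$ depends only on whether $X_k\ge y$. Their divergences therefore equal those between Bernoulli distributions with parameters $\lambda-\sigma$ and $\lambda$, where
$$\sigma=\lambda-\theta p_k=\tfrac32\epsilon+\theta\Delta_k\in[g_k,\tfrac52g_k].$$
Lemma 1 gives $d(\sigma)\le12.5\,d(g_k)$. Since $\delta\le0.15$, we have $\ln\frac1{4\delta}\ge\frac14\ln\frac1\delta$, and so $\mathrm{kl}(\frac12,\delta)\ge\frac18\ln\frac1\delta$. Hence (3) yields
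$$T_k\ge\frac{\ln(1/\delta)}{100\,d(g_k)}.\tag{4}$$

The squared Hellinger distance $h^2=\int(\sqrt{d\nu_k}-\sqrt{d\nu'_k})^2$ satisfies
$$h^2\le\frac{\sigma^2}{\lambda}+\frac{\sigma^2}{1-\lambda+\sigma}\le\frac2{a(\sigma)}\le\frac{12.5}{a(g_k)}.$$
The total variation distance between the $n$-fold products is at most $\sqrt{nh^2}$, which is at most $0.1$ for $n=\lfloor a(g_k)/1250\rfloor$. The event that the output is not $k$ and $N_k\le n$ depends on arm $k$ only through its first $n$ rewards. Its probability under $\nu$ is thus at most $\delta+0.1\le1/4$. Consequently,
$$P_\nu\big(N_k>a(g_k)/1250\big)\ge\tfrac14,\qquad T_k\ge a(g_k)/5000.\tag{5}$$

*Step 2: accepting an arm.* Let $m$ be the number of $\epsilon$-optimal arms. By correctness and Markov's inequality, one of them, $j$, is returned within $4E[T]$ samples with probability at least $1/(2m)$.

Lower $p_j$ to $p'=\lambda-3\epsilon/2\ge\lambda/4$. Arm $j$ is then no longer $\epsilon$-optimal. For $j\neq1$ this holds because $x^*$ remains $1$. For $j=1$ it holds because the other arms ensure $x^*\ge0$.

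The $\chi^2$-divergence of the old distribution of arm $j$ from the new one is $(p_j-p')^2/(p'(1-p'))\le9/a(\epsilon)$. The Cauchy–Schwarz inequality, applied to the first $\lfloor4E[T]\rfloor$ rewards of arm $j$, gives
$$\frac1{4m^2}\le\delta\exp\big(36E[T]/a(\epsilon)\big).$$
So $36E[T]/a(\epsilon)\ge\frac14\ln\frac1\delta-2(m-1)$. Also, (5) gives $m-1\le5000E[T]/a(\epsilon)$. It follows that $a(\epsilon)\ln(1/\delta)\le CE[T]$.

We now sum (4) and (5) over $k\neq k_0$, and bound the terms of $k_0$ using $1/d(g_{k_0})\le2a(\epsilon)$ and $1/g_{k_0}\le1/\epsilon\le a(\epsilon)$. This gives
$$H\ln\frac1\delta+\sum_k\frac1{g_k}+\frac1\epsilon\ln\frac1\delta\le CE[T].\tag{6}$$

*Step 3: the entropy.* Let $K'=K\setminus\{1,k_0\}$ and $\alpha_k=T_kd(g_k)$. We claim that for every $x\ge1$, at most $e^{25x}$ scales contain an arm $k\in K'$ with $\alpha_k\le x$.

Choose one such arm from each such scale, forming a set $S$, which we may assume is nonempty. Let $l\in S$ have the largest $g_l$. For $k\in S\setminus\{l\}$ we have $p_l<p_k\le\lambda$. Form $\nu^k$ from $\nu$ by giving arm $k$ the distribution $P_\lambda$ and arm $l$ the distribution $P_{p_k}$. For this pair, the left side of (3) is
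$$T_k\,\mathrm{kl}(p_k,\lambda)+T_l\,\mathrm{kl}(p_l,p_k)\le\alpha_k+\alpha_l\le2x.$$
The instances $\nu^k$ and $\nu^{k'}$ differ by a relabeling that takes $k$ to $k'$. By symmetry, the law $\mu$ of $N_k$ under $\nu^k$ does not depend on $k$.

Let $\mathcal W_k=\big(a(g_k)/1250,\ 16x\,a(g_k)\big]$. Since $8T_k\le16x\,a(g_k)$, Markov's inequality and (5) give $P_\nu(N_k\in\mathcal W_k)\ge1/8$. Using (3) and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$, we obtain
$$\mu(\mathcal W_k)\ge2^{-8}e^{-16x}.$$

If $N\in\mathcal W_k$ and $g_k$ has scale $r$, then $N/(16x)\le a(\gamma_r)\le5000N$. As $a(\gamma_r)$ at least doubles with $r$, each $N$ lies in at most $1+\log_2(80000x)\le19x$ of the windows. Therefore $|S|\le1+19x\,2^8e^{16x}\le e^{25x}$, which proves the claim.

Order the scales that meet $K'$ by the smallest value of $\alpha_k$, $k\in K'$, in each. By the claim, an arm $k\in K'$ in the $i$-th scale has $\ln i\le25(1+\alpha_k)$. Give the $i$-th scale the weight $1/(4i^2)$, and add $1/4$ to the scale of each of the arms $1$ and $k_0$. The total weight is at most 1, so (2) gives
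$$H\cdot\mathrm{Ent}\le H\ln4+50\sum_{k\in K'}\frac{1+\alpha_k}{d(g_k)}\le52H+50E[T].$$
Together with (6), this proves the theorem. □

**Lemma 1.** *Let $0<g\le\lambda$ and $0<\theta\le1$.*

1. *$\theta^2d(g)/2\le d(\theta g)\le\theta d(g)$, and $a(g)/\theta\le a(\theta g)\le a(g)/\theta^2$.*
2. *If $u(1-u)\le v$ for all $u$ between $x$ and $y$, then $\mathrm{kl}(x,y)\ge(x-y)^2/(2v)$. For $x,y\in[\lambda-g,\lambda]$, one may take $v=g^2a(g)$.*
3. *$\lambda(1-\lambda)/g^2\le1/d(g)\le2a(g)$, and $1/g\le a(g)\le1/d(g)+1/g$.*
4. *If $0\le s\le\min(1-\lambda,g/4)$, then $\mathrm{kl}(\lambda-g,\lambda-s)\ge d(g)/4$.*

*Proof.* The identity $\mathrm{kl}(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,du$ gives part 2. Part 3 follows from part 2, the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and the formula $a(g)=\lambda(1-\lambda)/g^2+\lambda/g$. This formula also gives part 1 for $a$.

Convexity gives $d(\theta g)\le\theta d(g)$. For the other inequality, write
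$$d(g)=\int_0^g\frac{g-v}{\lambda-v}\,dv+\int_0^g\frac{g-v}{1-\lambda+v}\,dv=d_1(g)+d_2(g).$$
Then $g^2/(2\lambda)\le d_1(g)\le g^2/\lambda$, and rescaling $v$ shows that $d_2(\theta g)\ge\theta^2d_2(g)$.

For part 4, put $x=\lambda-g$ and $\theta=1-s/g\ge3/4$. For $0\le v\le g$ we have $1-x-\theta v\le(1-x-v)+s\le2(1-x-v)$. Hence
$$\mathrm{kl}(x,x+\theta g)=\theta^2\int_0^g\frac{v\,dv}{(x+\theta v)(1-x-\theta v)}\ge\frac{\theta^2}2d(g)\ge\frac{d(g)}4.\qquad\square$$

## 4 Algorithms

We first present an algorithm that matches Theorem 1. We then show that the same algorithm can stop sooner when the optimal arm has a margin.

### 4.1 The Ticketed Max-Q Algorithm

The algorithm runs in rounds with doubling budgets. Its main component is a *sweep*, which keeps an optimistic index for each arm and draws a batch of samples from the arm of largest index. Successive batches of an arm have finer accuracy levels. The $i$-th arm to reach a level receives *ticket* $i$, and later tickets mean smaller batches. A crowded level thus receives a large share of the error probability, although the gaps are never estimated.

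To handle atoms, each reward $X$ is replaced by the pair $Z=(X,\xi)$, where $\xi$ is an independent uniform variable on $[0,1]$. Pairs are ordered lexicographically.

Let $a_r=a(\gamma_r)$ and $b_r=1/d(\gamma_r)$. By Lemma 1,
$$a_r\ge1,\qquad b_r\le2a_r,\qquad 2\le a_{r+1}/a_r\le4,\qquad 2\le b_{r+1}/b_r\le8.\tag{7}$$
Put $\eta=(\delta/10^5)^3$ and $t(g)=\lceil\log_2a(g)\rceil$, with $t(0)=\infty$. Round $t$ uses the parameters
$$B_t=2^t,\qquad L_t=3\ln\big(2+\min\{|t-t(\lambda)|,|t-t(\epsilon)|\}\big),\qquad R_t=\max\{r\ge0:a_rL_t\le2^{-15}B_t\}.$$
The round is skipped if $R_t$ does not exist. Note that $L_t\ge1$ and $\sum_te^{-2L_t/3}\le3$. We omit the subscript $t$ when the round is fixed.

The batch size for level $r\le R$ and ticket $i$ is
$$n(r,i)=\Big\lceil32\Big(a_r+b_r\ln\frac1\eta+b_r\ln_+\frac B{i\,a_r}+\mathbf 1\{i=1\}\,a_r(L+R-r)\Big)\Big\rceil.\tag{8}$$

**Algorithm 1: Sweep$(S,t)$**

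1. Set $U_k=+\infty$ and $\kappa_k=0$ for $k\in S$. Set $I_r=0$ for $0\le r\le R$.
2. While fewer than $B$ samples have been drawn:
   - Choose $k\in\arg\max_{l\in S}U_l$, and set the level $r=\min(\kappa_k,R)$.
   - If $\kappa_k\le R$, increase $I_r$ by one and set $n_k=n(r,I_r)$. This is a *regular* batch. Otherwise double $n_k$. This is a *repeat*.
   - If $n_k$ exceeds the remaining budget, spend that budget on arm $k$ and discard the samples.
   - Otherwise the batch is *complete*. Draw $n_k$ new samples from arm $k$, and let $V$ be the $\lceil n_k(\lambda-\gamma_r/2)\rceil$-th largest. Set $U_k=\min(U_k,V)$ and increase $\kappa_k$ by one.
3. Return $u=\max_{k\in S}U_k$, and the arm $j$ that produced a uniformly chosen one of the $B$ samples.

**Algorithm 2: Ticketed Max-Q**

For $t=1,2,\dots$, using new samples in every step:

1. Run Sweep$(K,t)$, obtaining a value $u$ and an arm $j$.
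2. Run Sweep$(K\setminus\{j\},t)$, obtaining a value $u'$. Set $z=\min(u,u')$.
3. Draw $B$ samples from arm $j$, and let $\hat p$ be the fraction that are at least $z$.
4. If $\hat p>\lambda-\epsilon$ and $B\,\mathrm{kl}(\hat p,\lambda-\epsilon)\ge L+\ln(1/\eta)$, stop and return $j$.

**Theorem 2.** *For all $0<\epsilon<\lambda<1$ and $0<\delta\le1/2$, Algorithm 2 is $(\epsilon,\delta)$-correct. On every instance, with $g_k=\max(\epsilon,\Delta_k)$,*
$$E[T]\le C\,\Phi(\mathbf g,\delta).$$

This matches Theorem 1 for all vectors of gaps simultaneously.

The analysis uses the tail function of the pairs,
$$G_k(x,v)=P\big(Z_k\ge(x,v)\big)=P(X_k>x)+(1-v)P(X_k=x),$$
which takes every value in $(0,1)$. We have $\max_kP(X_k>x^*)\le\lambda\le\max_kP(X_k\ge x^*)$. So there is a point $z^*=(x^*,v^*)$ with $\max_kG_k(z^*)=\lambda$. Fix an arm $k^*$ that attains this maximum, and put
$$s_k=\lambda-G_k(z^*)\ge\max(0,\Delta_k).$$

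The proof rests on two properties of sweeps, which are established after it. By Lemma 3, a budget of the order $\Phi$ suffices to bring the indices down to suitable thresholds. By Lemma 4, the probabilities of returning a value below $z^*$ have a small sum over all rounds, even though η does not decrease with $t$.

*Proof (Theorem 2).* We start with correctness, and imagine that all rounds are executed. By Lemma 4, with probability at least $1-2\delta/5$, no sweep whose set contains $k^*$ returns a value below $z^*$. By Chernoff's bound, the test of round $t$ passes while $G_j(z)<\lambda-\epsilon$ with probability at most $\eta e^{-L_t}$. These failures have total probability at most $2\delta/5+3\eta<\delta$.

Suppose that none of them occurs, and that $j$ is returned. If $j=k^*$, then $\Delta_j\le0$. Otherwise $z\ge z^*$, so $P(X_j\ge x^*)\ge G_j(z)\ge\lambda-\epsilon$. In both cases $j$ is $\epsilon$-optimal.

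We turn to the sample complexity. Here $g_{\min}=\epsilon$. Consider a round with
$$B\ge C_1\big(\Phi(\mathbf g,\delta)+a(g_{\min})L\big),\tag{9}$$
where $C_1$ is at least the constant $C_0$ of Lemma 3. Lemma 1 gives $a(g_{\min})\ln(1/\delta)\le\Phi$. So for $C_1$ large enough, (9) implies
$$\frac{B}{32\,a(g_{\min})}\ge L+\ln\frac1\eta.\tag{10}$$

Choose $\zeta_k$ with $G_k(\zeta_k)=\lambda-\epsilon/2$, and put $y_k=\max(\zeta_k,z^*)$. Then $G_k(y_k)\le\lambda-g_k/2$. Apply Lemmas 3 and 4 to the first sweep. With probability at least $1-1/32-\eta$, the sample that selects $j$ lies in a batch begun when $U_j<y_j$, and $U_{k^*}\ge z^*$ holds throughout.

At the start of that batch $U_j$ was the largest index, so $z^*\le U_j<y_j$. This forces $y_j=\zeta_j$. Indices never increase, so $z\le u<\zeta_j$, and therefore $G_j(z)\ge\lambda-\epsilon/2$.

Given this, Chernoff's bound, Lemma 1 and (10) show that $\hat p\ge\lambda-3\epsilon/4$ except with probability $e^{-B/(32a(\epsilon))}\le\eta$. In that case $\mathrm{kl}(\hat p,\lambda-\epsilon)\ge1/(32a(\epsilon))$, and the test passes by (10). Thus every round that satisfies (9) stops with conditional probability at least $3/4$.

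It remains to find the rounds that satisfy (9). Let
$$\tau=\min\{|t(g_{\min})-t(\lambda)|,\ |t(g_{\min})-t(\epsilon)|\}.$$
For $t=t(g_{\min})+i$ with $i\ge0$, we have $2^i\le B_t/a(g_{\min})\le2^{i+1}$ and $L_t\le3\ln(2+\tau)+3i$. So for $C_2$ large enough, (9) holds whenever
$$B_t\ge B^*=C_2\big(\Phi(\mathbf g,\delta)+a(g_{\min})\ln(2+\tau)\big).$$
Round $t$ takes $3B_t$ samples. Beyond $B^*$ this cost doubles in each round, while the probability of reaching the round shrinks by a factor of at least 4. Hence
$$E[T]\le C\big(\Phi(\mathbf g,\delta)+a(g_{\min})\ln(2+\tau)\big).\tag{11}$$
Since $g_{\min}=\epsilon$, we have $\tau=0$, and $a(\epsilon)\ln2\le\Phi$. This proves the bound, and with it almost sure termination. □

The next lemma concerns a single batch. Its arm, level, size and completeness are all determined before it is drawn, and the probabilities are conditional on the past.

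**Lemma 2.** *Consider a complete batch of level $r$ and size $n$ from arm $k$.*

1. *If $G_k(y)\le\lambda-\gamma_r$, then $P(V\ge y)\le e^{-4}$.*
2. *If $s_k\le\gamma_r/8$, then $P(V<z^*)\le\min\{e^{-n/(16a_r)},\ e^{-n/(32b_r)}+4s_k/\gamma_r\}$.*

*Proof.* We have $V\ge y$ exactly when at least $n(\lambda-\gamma_r/2)$ samples are at least $y$. In part 1, Chernoff's bound and Lemma 1 give $P(V\ge y)\le e^{-n/(8a_r)}$, and $n\ge32a_r$.

In part 2, Chernoff's bound gives
$$P(V<z^*)\le\exp\big(-n\,\mathrm{kl}(\lambda-\gamma_r/2,\lambda-s_k)\big).$$
By part 2 of Lemma 1, the divergence is at least $9/(128a_r)\ge1/(16a_r)$. If $s_k\le1-\lambda$, then by parts 4 and 1 it is also at least $d(\gamma_r/2)/4\ge1/(32b_r)$.

If $s_k>1-\lambda$, the number of samples below $z^*$ has mean at most $2ns_k$. The event $V<z^*$ requires this number to exceed $n\gamma_r/2$, so Markov's inequality gives the bound $4s_k/\gamma_r$. □

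**Lemma 3.** *Let $\mathbf g\in(0,\lambda]^K$ and $S'\subseteq S\subseteq K$. For each $k\in S'$, fix $y_k$ with $G_k(y_k)\le\lambda-g_k/2$. Let $W$ be the number of samples that Sweep$(S,t)$ draws in batches of arms $k\in S'$ begun while $U_k\ge y_k$. There is a universal $C_0$ such that*
$$B\ge C_0\big(\Phi(\mathbf g,\delta)+a(g_{\min})L\big)\quad\text{implies}\quad E[W]\le B/32.$$

*Proof.* Write $r_k=r(g_k)$. Since $a_{r_k+1}\le16a(g_{\min})$, taking $C_0\ge2^{19}$ ensures that the round is not skipped and that $R\ge r_k+1$ for all $k$.

Call the batches that contribute to $W$ *counted*. The counted batches of an arm form an initial segment of its batches. By Lemma 2, a counted batch of arm $k$ with level at least $r_k+1$ is followed by another counted batch of that arm with conditional probability at most $e^{-4}$.

This has two consequences. First, the number $J_r$ of counted regular batches of level $r$ satisfies
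$$E[J_r]\le\sum_k\min\{1,e^{-4(r-r_k-1)}\}.\tag{12}$$
Second, since $\sum_{h\ge1}(2e^{-4})^h\le1$, the repeats at most double the expected cost. That is, $E[W]\le2E[W_0]$, where $W_0$ is the sum of the sizes (8) of the counted regular batches.

The counted regular batches of a level have distinct tickets, and $n(r,i)$ is nonincreasing in $i$. Thus $W_0\le\sum_{r\le R}\sum_{i\le J_r}n(r,i)$. Define
$$w_r=2^{-16}\sum_{\rho\ge0}2^{-|r-\rho|}H_\rho/H,\qquad\text{so that}\qquad\sum_rw_r\le2^{-14}.$$
Since $\sum_{i\ge1}\ln_+(x/i)\le x$ for $x>0$,
$$\sum_{i\le J_r}\ln_+\frac B{ia_r}\le J_r\ln\frac1{w_r}+\sum_{i\ge1}\ln_+\frac{w_rB}{ia_r}\le J_r\ln\frac1{w_r}+\frac{w_rB}{a_r}.$$
By (7), the terms $w_rB/a_r$ contribute at most $64B\sum_rw_r\le B/256$ to $W_0$. The extra terms for ticket 1 contribute at most
$$32\sum_{r\le R}a_r(L+R-r)\le128a_RL\le B/256.$$
Therefore
$$E[W]\le\frac B{64}+2\sum_{r\le R}E[J_r]\Big(33a_r+32b_r\ln\frac1{\eta w_r}\Big).$$

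Substitute (12), and consider the terms of one arm $k$. We have
$$\ln(1/w_r)\le12+|r-r_k|+\ln(H/H_{r_k}).$$
By (7), the ratios $a_r/a_{r_k}$ and $b_r/b_{r_k}$ are at most $2^{r-r_k}$ for $r\le r_k$, and at most $8^{r-r_k}$ for $r\ge r_k$. As $8e^{-4}<1$, the sum over $r$ converges geometrically on both sides of $r_k$. Since $a_{r_k}\le4a(g_k)$ and $b_{r_k}\le8/d(g_k)$, arm $k$ contributes at most
$$C\Big(a(g_k)+\frac{\ln(1/\eta)+\ln(H/H_{r_k})}{d(g_k)}\Big).$$
Now sum over $k$, using $a(g)\le1/d(g)+1/g$ and $\ln(1/\eta)\le C\ln(1/\delta)$. This gives $E[W]\le B/64+C\Phi(\mathbf g,\delta)$, which is at most $B/32$ for $C_0$ large enough. □

**Lemma 4.** *The following hold on every instance.*

1. *In a sweep whose set contains $k^*$, the index $U_{k^*}$ drops below $z^*$ with probability at most $\eta$.*
2. *For a round $t$ that is not skipped, let $q_t$ be the largest probability that Sweep$(S,t)$ returns $u<z^*$, over sets $S\ni k^*$ with $|K\setminus S|\le1$. Then $\sum_tq_t\le\delta/5$.*

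*Proof.* Fix $t$ and $S\ni k^*$. An arm *falls* in the batch that first takes its index below $z^*$. Let $\mathcal E=\{u<z^*\}$ be the event that all arms of $S$ fall. For the analysis, stop the sweep as soon as $\mathcal E$ occurs. Then no arm is sampled after it falls.

*Step 1: the arm $k^*$.* Let $Y$ be the running sum of $a_r$ over the complete regular batches begun so far, where $r$ is the level of the batch. By (8), $Y\le B/32$.

A complete regular batch with ticket $i$ has $e^{-n/(32b_r)}\le\eta\,ia_r/B$. Each arm has at most one regular batch per level, and ticket $i$ means that the level already contributes $ia_r$ to $Y$. Each repeat squares the value of $e^{-n/(32b_R)}$, which is at most $1/2$. So at all times, the sum over the complete batches of any one arm satisfies
$$\sum e^{-n/(32b_r)}\le\frac{2\eta Y}B\le\frac\eta{16}.\tag{13}$$
Since $s_{k^*}=0$, summing the conditional probabilities from Lemma 2 gives, for every $y\ge0$,
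$$P(k^*\text{ falls while }Y\le y)\le2\eta y/B.\tag{14}$$
Taking $y=B/32$ proves part 1. In particular, $P(\mathcal E)\le\eta$. From now on, assume $|K\setminus S|\le1$.

*Step 2: early falls.* Let $\rho_k=\min\{r\ge0:\gamma_r<128s_k\}$, with $\rho_k=\infty$ if $s_k=0$. Let $D_k$ indicate that arm $k$ falls *early*, meaning in a batch of level less than $\rho_k$.

Let $\Lambda_k$ be the sum, over the batches of arm $k$, of the conditional probabilities of an early fall. Use the second bound in part 2 of Lemma 2 for regular batches, and the first bound for repeats. With (13), this shows that always
$$\Lambda_k\le\frac\eta{16}+\sum_{r<\rho_k}\frac{4s_k}{\gamma_r}+\sum_{h\ge1}e^{-2^{h+1}}\le\frac\eta{16}+\frac1{16}+0.02\le\frac18.$$

Fix numbers $\beta_k\in[0,1]$ for $k\in S$. Since $1+p(e^\beta-1)\le e^{2p\beta}$ for $p,\beta\in[0,1]$, the running value of $\exp\big(\sum_k\beta_k(D_k-2\Lambda_k)\big)$ is a supermartingale. Hence $E\exp(\sum_k\beta_kD_k)\le\exp(\frac14\sum_k\beta_k)$, and
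$$P\Big(\sum_k\beta_kD_k\ge\tfrac12\sum_k\beta_k\Big)\le\exp\Big(-\tfrac14\sum_k\beta_k\Big).\tag{15}$$

Call an arm $k\in K$ *hard* if $\rho_k>R$, and *easy* otherwise. Let $m$ be the number of hard arms. Since $k^*$ is hard, $m\ge1$. Let $A$ and $M$ be the sum and the maximum of $a_{\rho_k}$ over the easy arms, both zero if there are none. Note that $M\le a_R\le B$.

On $\mathcal E$, all hard arms of $S$ fall early. Taking $\beta_k=1$ for these arms and $\beta_k=0$ for the others gives
$$P(\mathcal E)\le e^{-(m-1)/4}.\tag{16}$$

*Step 3: the case $A\ge3B$.* The sum of $a_{\rho_k}$ over the easy arms of $S$ is at least $A-M\ge2B$. On $\mathcal E$, an easy arm of $S$ that did not fall early completed a regular batch of level $\rho_k$. The sum of $a_{\rho_k}$ over such arms is therefore at most $Y\le B/32$. Apply (15) with $\beta_k=a_{\rho_k}/M$ for easy arms and $\beta_k=0$ for hard arms. This gives
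$$P(\mathcal E)\le e^{-B/(2M)}\le2M/B.\tag{17}$$

*Step 4: the case $A<3B$.* Let $Y'$ be the part of the final value of $Y$ that is due to easy arms. At every level $r\ge\rho_k+7$ we have $\gamma_r<s_k$, so a complete batch makes arm $k$ fall with probability at least $1-e^{-4}$. By (7),
$$E[Y']\le\sum_{k\text{ easy}}a_{\rho_k+7}\Big(2+\sum_{h\ge1}(4e^{-4})^h\Big)\le2^{16}A.$$

Let $\mathcal F$ be the event that some hard arm falls in a batch with ticket 1, or in a repeat that follows the ticket-1 batch of level $R$ of the same arm. Each level has at most one batch with ticket 1. By (8) and Lemma 2,
$$P(\mathcal F)\le\sum_{r\le R}e^{-2(1+L+R-r)}+\sum_{h\ge1}e^{-2^{h+1}(1+L)}\le e^{-2L}.$$

On $\mathcal E\setminus\mathcal F$, let $r$ be the highest level used. The arm holding ticket 1 of level $r$ fell in that batch or in one of its repeats, so it is easy. Hence $Y'\ge a_r$. Each hard arm contributes at most $2a_r$ to $Y$, and therefore $Y\le3mY'$.

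Apply Markov's inequality to $Y'$ at $2^8\sqrt{AB}$, and apply (14) with $y=3m\,2^8\sqrt{AB}$. We obtain
$$P(\mathcal E)\le e^{-2L}+2^8(1+6\eta m)\sqrt{A/B}\le e^{-2L}+2^9m\sqrt{A/B}.\tag{18}$$
If $A=0$, then $\mathcal E\subseteq\mathcal F$, so (18) holds in that case too.

*Step 5: summing over the rounds.* Let $\psi_t$ be the right side of (17) or (18), whichever applies in round $t$. None of the bounds depends on $S$, so
$$q_t\le\min\{\eta,\ e^{-(m-1)/4},\ \psi_t\}\le\eta^{1/3}e^{-(m-1)/12}\psi_t^{1/3}.$$
The numbers $\rho_k$ do not depend on $t$, so the hard sets of different rounds are nested. Rounds with the same $m$ thus have the same hard set, and the same $A$ and $M$. Over these rounds, with $B$ ranging over powers of two,
$$\sum_t\psi_t^{1/3}\le\sum_{B\ge M}\Big(\frac{2M}B\Big)^{1/3}+\sum_te^{-2L_t/3}+8m^{1/3}\sum_{B>A/3}\Big(\frac AB\Big)^{1/6}\le7+3+89m^{1/3}\le100m.$$
Finally,
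$$\sum_tq_t\le100\,\eta^{1/3}\sum_{m\ge1}m\,e^{-(m-1)/12}\le2\cdot10^4\,\eta^{1/3}=\delta/5.\qquad\square$$

### 4.2 Adaptation to a Margin

Like the upper bound in (1), Theorem 2 charges the optimal arm at accuracy $\epsilon$. By Theorem 1, a bound in terms of the gaps alone cannot avoid this. The charge can be reduced when the optimal arm reaches a separating threshold with probability greater than λ. The next result also covers exact identification.

**Theorem 3.** *Let $0\le\epsilon<\lambda<1$ and $0<\delta\le1/2$. Suppose that for some arm, say arm 1, some $x\in\mathbb R$, and some $\mathbf g\in(0,\lambda]^K$ with $g_1=g_{\min}$,*
$$P(X_1\ge x)\ge\lambda+g_1,\qquad P(X_k\ge x)\le\lambda-g_k\quad(k\ne1).$$
*Then Algorithm 2 returns an $\epsilon$-optimal arm with probability at least $1-\delta$, and*
$$E[T]\le C\Big(\Phi(\mathbf g,\delta)+\frac{\lambda(1-\lambda)}{g_1^2}\ln\Big(2+\ln\frac\lambda{g_1}\Big)\Big).$$

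The algorithm is given neither $x$ nor $\mathbf g$, so the bound holds for the best choice of them. The iterated logarithm is paid for one arm only.

*Proof.* The bound on the error probability in the proof of Theorem 2 did not use $\epsilon>0$, so only the sample complexity remains. Put $y=(x,0)$. Since $x^*\ge x$, we have $z^*\ge y$ and $k^*=1$. Consider a round that satisfies (9), and hence (10). Apply Lemma 3 with $S'=K\setminus\{1\}$ and $y_k=y$.

In the first sweep, as long as $U_1\ge z^*$, every batch of an arm $k\ne1$ begins with $U_k\ge y$ and is counted. Hence $P(j\ne1)\le\eta+1/32$.

Given $j=1$, the second sweep returns $u'\ge y$ only if all its samples are counted. This has probability at most $1/32$. Otherwise $z<y$, so $G_1(z)\ge\lambda+g_1$.

For $p\in[\lambda,\lambda+g_1]$ we have $p(1-p)\le2g_1^2a(g_1)$. By Chernoff's bound and Lemma 1, $\hat p\ge\lambda+g_1/2$ except with probability $e^{-B/(16a(g_1))}\le\eta$. In that case
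$$\mathrm{kl}(\hat p,\lambda-\epsilon)\ge\mathrm{kl}(\lambda+g_1/2,\lambda)\ge1/(16a(g_1)),$$
and the test passes by (10).

The round therefore stops with probability at least $3/4$, and (11) follows as before. By Lemma 1, $\tau\le t(g_1)-t(\lambda)\le1+2\log_2(\lambda/g_1)$. The hypothesis implies $g_1\le1-\lambda$, so $a(g_1)\le2\lambda(1-\lambda)/g_1^2$. Substituting these in (11) gives the bound. □

## 5 Comparison with Earlier Bounds

The constants in Algorithm 2 are large and have not been optimized, so we compare orders of magnitude only.

**The upper bound of [6].** Both $1/d(g)$ and $1/g$ are at most $2\lambda/g^2$. Theorem 2 therefore implies
$$E[T]\le C\sum_k\frac{\lambda}{g_k^2}\Big(\ln\frac1\delta+\mathrm{Ent}\Big).$$
For arms with $g_k\le1-\lambda$, the factor λ improves to $\lambda(1-\lambda)$.

Counting scales gives $\mathrm{Ent}\le\ln(2+\log_2(\lambda/\epsilon))$. For a bound in terms of $|K|$, let $\bar r=r(\epsilon)$, and let $J$ equal $\bar r-r$ with probability $H_r/H$. Since $H\ge b_{\bar r}/8$ and $H_r\le|K|b_r$, (7) gives $P(J=i)\le8|K|2^{-i}$. Thus $E[J]\le\log_2|K|+O(1)$. The entropy of a nonnegative integer variable $J$ is at most $1+\ln(1+E[J])$, so $\mathrm{Ent}\le\ln\ln|K|+O(1)$. Example 1 attains both bounds up to additive constants.

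**The worst case.** Over all instances, the entropy term is absorbed.

**Corollary 1.** *For $0<\epsilon\le\lambda/2$ and $0<\delta\le0.15$, the minimax sample complexity is of the order*
$$\frac{|K|}{\mathrm{kl}(\lambda-\epsilon,\lambda)}\ln\frac1\delta+\frac{|K|+\ln(1/\delta)}\epsilon .$$
*If also $\epsilon\le1-\lambda$, this is of the order $|K|\lambda(1-\lambda)\epsilon^{-2}\ln(1/\delta)$.*

*Proof.* The lower bound is Theorem 1 with all gaps zero. For the upper bound, apply (2) with $w_r=2^{r-\bar r-1}$ for $r\le\bar r$. An arm of scale $\bar r-i$ contributes at most $(i+1)2^{-i}b_{\bar r}\le8/d(\epsilon)$. So $H\cdot\mathrm{Ent}\le8|K|/d(\epsilon)$, and Theorem 2 gives the bound. The last claim follows from part 3 of Lemma 1. □

**The bounds of [8, 12].** Suppose that the distributions are continuous and that arm 1 is the unique optimal arm. The basic form of the two-sided gaps in these works is
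$$\Gamma_k=\sup\{s<\min(\lambda,1-\lambda):Q_k(\lambda-s)\le Q_1(\lambda+s)\}\quad(k\neq1),\qquad\Gamma_1=\min_{k\ne1}\Gamma_k.$$
Since $\Gamma_k\le\Delta_k$ for $k\neq 1$, Theorem 2 uses gaps that are at least as large on the suboptimal arms. If $\Gamma_1>0$, Theorem 3 also applies, with $g_k=\Gamma_k/2$ and $x=Q_1(\lambda+\Gamma_1/2)$. Using (2) with $w_r=1/((r+1)(r+2))$, its bound is at most
$$C\sum_k\frac{\lambda(1-\lambda)}{\Gamma_k^2}\ln\frac{2+\ln(\lambda/\Gamma_k)}\delta .$$
Even this weakened form has no factor $|K|$ inside the logarithm, and it holds in expectation.

**The bounds of [2, 14].** Consider unit-variance Gaussian arms with means $\mu_k\in[0,1]$, of which $\mu_1$ is the unique largest. Take $\lambda=1/2$ and $\epsilon=0$, let $x$ be the midpoint of the two largest means, and put $g_k=(\mu_1-\mu_k)/16$ for $k\ne1$ and $g_1=\min_{k\neq1}g_k$. Theorem 3 then gives the Gaussian gap-entropy upper bound of [2, 14], with the same additive term. That bound is thus a special case of one that needs no assumption on the shape or the tails of the distributions.

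## 6 Conclusion

We determined the sample complexity of the PAC quantile-MAB problem, up to universal constants, as a function of the gaps and of λ, $\epsilon$ and δ. This settles the question left open in [6]. The overhead beyond the confidence term is the entropy of the gaps, and one optimistic algorithm attains it without knowing them.

The optimality proved here is over the instances that share a vector of gaps. Individual instances can be easier, as Theorem 3 shows. A characterization at fixed δ that uses the entire reward distributions is not given here.
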